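# Beyond Dense Graphs: Relative-Error Spectral Clustering using Threshold Rank and Weighted Kernel k-means

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the normalized cut problem on any weighted graph reduces to a weighted sample of its vertices whose size depends only on the spectrum. Suppose that $r$ eigenvalues of the normalized affinity matrix exceed $\epsilon$ in absolute value. Then $\tilde O(r^2/\epsilon^5)$ vertices preserve the optimal normalized cut within a factor $1+O(\epsilon)$, for every number of clusters at once. Every clustering of the sample extends to the graph within the same factor. There is no additive error and no assumption on density, balance or separation. For kernel matrices the sampled problem is weighted kernel k-means. We also show that the eigenvalue threshold cannot be raised above $O(\epsilon)$ unless NP $\subseteq$ BPP.

## 1 Introduction

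Spectral clustering looks for a partition of a similarity graph with a small normalized cut. It is usually scaled up by approximating the affinity matrix at low rank, for example by the Nyström method. This shrinks the matrix, but all $n$ points must still be clustered.

[Mohan and Monteleoni, 2017] proposed to cluster only a sample, by weighted kernel k-means, and to diffuse the labels to the other points. They sought a sample size independent of $n$ and a guarantee on the normalized cut itself. Their analysis concerns the k-means objective, which differs from the normalized cut by an additive constant that can be far larger than the optimum. The same holds for later relative-error results on Nyström approximations [Wang *et al.*, 2019] and kernel coresets [Jiang *et al.*, 2024]. The theorem on coreset spectral clustering in [Jourdan *et al.*, 2025] is also stated for the shifted objective.

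Sampling theorems that treat cuts directly [Alon *et al.*, 2003; Barak *et al.*, 2011; Bender and Krauthgamer, 2026] have error proportional to the total edge weight, which hides sparse cuts. They also need at least $n/d$ vertices in a graph of degree $d$.

A much weaker requirement than density is low *threshold rank*, meaning few large eigenvalues [Arora *et al.*, 2010]. It yields additive regularity lemmas [Oveis Gharan and Trevisan, 2013]. It also yields relative-error algorithms for the two-way normalized cut and related problems, through semidefinite hierarchies on the whole graph [Guruswami and Sinop, 2011]. These algorithms do not produce a smaller instance.

Our contributions are the following.

- We prove that any embedding of a graph with $r$ large eigenvalues can be quantized to $O(r)$ points, at a cost of $O(\log 2r)$ times its energy.
- We deduce that one small sample preserves k-means costs under *all linear maps* of the spectral embedding, up to a small fraction of the cost plus the energy. Its size is optimal in $r$ up to logarithms.
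- We give a diffusion step that turns this sample into the following guarantee. Here $\phi$ is conductance in the graph and $\phi_w$ is conductance in the sampled instance, both defined in Section 2.

**Theorem 1.** *Let $G=(V,A)$ be a graph with nonnegative weights, and let $\epsilon>0$ be below an absolute constant. Let $r$ be the number of eigenvalues of $D^{-1}A$ with absolute value greater than $\epsilon$. A randomized polynomial-time algorithm outputs a set $S\subseteq V$, with weights $w$ and a symmetric matrix $K$ on $S$. With probability at least $0.99$,*
$$|S|=O\big(r^2\epsilon^{-5}\log^5(r/\epsilon)\big)$$
*and the following hold for all $k$.*

*(a) Every partition $S_1,\dots,S_k$ of $S$ can be converted in polynomial time into a random partition $V_1,\dots,V_k$ of $V$ with*
$$\mathbb E\,\phi(V_c)\le(1+O(\epsilon))\,\phi_w(S_c)\quad\text{for every }c.$$

*(b) The same holds with $(S,\phi_w)$ and $(V,\phi)$ exchanged.*

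*In particular, an $\alpha$-approximate minimizer of $\sum_c\phi_w(S_c)$ yields a partition of $V$ with expected normalized cut at most $(1+O(\epsilon))\,\alpha\,NCut(G,k)$.*

The number $r$ is the least rank at which any method, including the Nyström method, can approximate the normalized affinity matrix to spectral error $\epsilon$. It is at most $n/(\epsilon^2d_{\min})$ for weights in $[0,1]$, and at most $\mathrm{tr}(D^{-1}A)/\epsilon$ for kernel matrices. It can also be constant in arbitrarily large graphs of degree $O(\epsilon^{-2})$, such as loosely joined expanders. A constant-size uniform sample of such a graph typically contains no edge.

In the language of [Lokshtanov *et al.*, 2017], Theorem 1 is a randomized approximate kernelization with polynomially many points. We know of no earlier one for normalized cut in terms of threshold rank, even for $k=2$.

Solving the sample exactly by dynamic programming gives a $(1+O(\epsilon))$-approximation for every $k$ in time $\mathrm{poly}(n)+2^{\tilde O(r^2/\epsilon^5)}$. The recent deterministic scheme of [Deguchi *et al.*, 2026] treats $k=2$ on graphs of minimum degree $\Omega(n)$. For $k=2$, the exponent in [Guruswami and Sinop, 2011] has a better dependence on $r$ than ours.

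## 2 Preliminaries

### 2.1 Normalized Cuts and Energy

Let $A$ be symmetric and nonnegative, with degrees $d_x=\sum_yA_{xy}>0$. Put $D=\mathrm{diag}(d)$ and $P=D^{-1}A$. For weights $w\ge0$, write $\langle f,g\rangle_w=\sum_xw_xf(x)g(x)$ and $w(U)=\sum_{x\in U}w_x$. The matrix $P$ has eigenvalues $\lambda_i\in[-1,1]$ and $d$-orthonormal eigenvectors $v_i$.

The *energy* of a scalar or vector valued function on $V$ is
$$\mathcal E(f)=\tfrac12\sum_{x,y}A_{xy}\|f(x)-f(y)\|^2 .$$
If $f=\sum_ia_iv_i$, then $\mathcal E(f)=\sum_i(1-\lambda_i)\|a_i\|^2\le2\|f\|_d^2$.

The conductance of $U$ is $\phi(U)=\mathcal E(1_U)/d(U)\le1$. The normalized cut of a partition is $\sum_c\phi(V_c)$, and $NCut(G,k)$ is its minimum over partitions into $k$ parts.

As in k-means, we allow empty parts, and we give them conductance 1. This convention is harmless when $k\le\epsilon n$. Filling an empty part with the lowest-degree vertex of a part of largest cardinality adds at most $4\epsilon$ to the objective. Filling all of them therefore costs a factor of at most $1+4\epsilon$.

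In running times, eigendecomposition and convex quadratically constrained programming are treated as polynomial-time primitives.

### 2.2 Weighted Kernel k-means

For weights $w$ and a positive semidefinite matrix $K$, the weighted kernel k-means objective of a partition is
$$\mathbb W=\sum_xw_xK_{xx}-\sum_{c:\,V_c\ne\emptyset}\frac1{w(V_c)}\sum_{x,y\in V_c}w_xw_yK_{xy}.$$
The choice $w=d$ and $K=D^{-1}AD^{-1}$ gives [Dhillon *et al.*, 2004]
$$\mathbb W=\sum_c\phi(V_c)+\mathrm{tr}P-k. \tag{1}$$

### 2.3 Normalized Cuts on a Weighted Sample

Let $\mathcal H$ be the span of the $r$ eigenvectors with $|\lambda_i|>\epsilon$. Suppose that $\|\cdot\|_w$ is a norm on $\mathcal H$, and let $\Pi_wf$ be the $h\in\mathcal H$ that minimizes $\|f-h\|_w$. For $U$ in the support of $w$ and $h=\Pi_w1_U$, define
$$cut_w(U)=\|1_U-h\|_w^2+\mathcal E(h),\qquad \phi_w(U)=\min\Big\{1,\frac{cut_w(U)}{w(U)}\Big\},$$
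with $\phi_w(\emptyset)=1$.

When $w=d$, this replaces $1-\lambda_i$ by 1 for the eigenvalues with $|\lambda_i|\le\epsilon$. Hence
$$(1-\epsilon)\,\phi_d(U)\le\phi(U)\le(1+\epsilon)\,\phi_d(U). \tag{2}$$

Let $v(x)\in\mathbb R^r$ list the retained eigenvectors at $x$. Let $\Lambda$ be the diagonal matrix of their eigenvalues, and let $\Gamma=\sum_xw_xv(x)v(x)^T$. By Pythagoras' theorem,
$$w(U)-cut_w(U)=\|h\|_w^2-\mathcal E(h)=\sum_{x,y\in U}w_xw_yK_{xy}, \tag{3}$$
where
$$K_{xy}=v(x)^T\Gamma^{-1}(\Gamma-I+\Lambda)\Gamma^{-1}v(y). \tag{4}$$
Thus $w$ and $K$ determine $\phi_w$.

Our sample will satisfy $\|\Gamma-I\|\le3\epsilon^2\le\epsilon$. If $A$ is positive semidefinite, then $\Lambda\succeq\epsilon I$, so $K$ is positive semidefinite as well. In that case the cap at 1 is inactive, and minimizing $\sum_c\phi_w(S_c)$ is exactly weighted kernel k-means.

## 3 Why k-means Guarantees and Uniform Samples Are Insufficient

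Two examples explain why the framework has to change.

**Lemma 1.** *For no $\epsilon>0$ does a $(1+\epsilon)$-approximation of $\mathbb W$ imply a finite approximation ratio for the normalized cut.*

*Proof.* Take three equal all-ones blocks, join the first two completely with weight $\beta\in(0,1/2)$, and let $k=2$. The matrix is positive semidefinite and $NCut(G,2)=0$. By (1), the optimal $\mathbb W$ is $(1-\beta)/(1+\beta)$. Separating the first block from the other two has normalized cut in $(0,2\beta)$. This partition approximates $\mathbb W$ within $1+O(\beta)$, but its ratio for the normalized cut is infinite. □

**Lemma 2.** *Achieving any finite ratio with probability $2/3$ requires reading $\Omega(n^2)$ entries of $A$, even when $r=3$ and $k=2$.*

*Proof.* Take three disjoint all-ones blocks of size $n/3$. Add one unit edge, chosen uniformly among the $n^2/3$ pairs in different blocks. For large $n$ we have $r=3$. The only partition of value zero separates the untouched block from the rest. An algorithm that reads $q$ entries finds it with probability at most $1/3+3q/n^2$. □

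The sample must therefore be chosen after looking at the graph. It must also preserve more than the k-means cost of one embedding.

## 4 Proposed Framework

We keep the three stages of [Mohan and Monteleoni, 2017]: sample, cluster and diffuse. Put $\eta=\epsilon^2$, $k_0=\lfloor r/\epsilon\rfloor+1$ and
$$L=c_0\,(r+k_0)\,\eta^{-2}\log^4\big((r+k_0)/\eta\big), \tag{5}$$
where $c_0$ is a large absolute constant.

**Algorithm 1: Spectral clustering on a sample**

1. Compute $\mathcal H$ and the scores $\ell_x$ of Lemma 4. Set $p_x=\min\{1,L\ell_x\}$.
2. Put each $x$ in $S$ independently with probability $p_x$. Set $w_x=d_x/p_x$ on $S$ and $w_x=0$ elsewhere. Form $K$ by (4).
3. Cluster $(S,w,K)$.
4. Diffuse the clustering from weights $w$ to weights $d$.

The diffusion step works in either direction. We state it for source weights $w$ and target weights $w'$, where one is the sampled weight vector and the other is $d$. A vertex is *fixed* if $p_x=1$ and *free* otherwise. Fixed vertices have the same weight on both sides.

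**Algorithm 2: Diffuse**

The input is a partition $T_1,\dots,T_k$ of the support of $w$.

1. Let $I=\{c:\phi_w(T_c)\le1-\epsilon\}$. The labels are the elements of $I$. If other parts exist, they share one additional label $0$.
2. For $c\in I$, let $h_c=\Pi_w1_{T_c}$, $R_c=\|1_{T_c}-h_c\|_w^2$ and $C_c=R_c+\mathcal E(h_c)$.
3. For each $x$ in the support of $w'$, find a distribution $F(x)$ over the labels. Fixed vertices must keep their labels. If $X_c(x)$ indicates that a draw from $F(x)$ equals $c$, we require for every $c\in I$ that
$$\mathbb E\|X_c-h_c\|_{w'}^2+\frac{\|\Pi_{w'}(F_c-h_c)\|_{w'}^2}{18\eta}\le R_c+18\eta\,C_c. \tag{6}$$
4. Draw the labels independently. Put all vertices with label $0$ into one part outside $I$.

The first term of (6) is affine in $F$ and the second is a convex quadratic. Step 3 is therefore a convex program.

## 5 Analysis

We first bound the scores, then show that the sample preserves a large family of k-means costs, and finally analyze the diffusion step. Besides symmetrization and the minimax theorem, we use two standard facts.

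- [Johnson and Lindenstrauss, 1984] For $N$ points in a Euclidean space and $\gamma\le1/2$, some linear map into $O(\gamma^{-2}\log(N+1))$ dimensions preserves their distances within $1\pm\gamma$.
- [Warren, 1968; Pollack and Roy, 1993] A family of $M\ge1$ quadratic polynomials in $N$ real variables has at most $(O(M))^N$ sign patterns.

The first lemma is a vector-valued form of the step function approximation in [Kwok *et al.*, 2013], where the scalar case is proved without the logarithm. The radii are adapted from [Mettu and Plaxton, 2003]. The spreading argument is in the spirit of [Lee *et al.*, 2014].

**Lemma 3.** *Suppose that $P$ has at most $r$ eigenvalues above $1/2$. For every $\Phi:V\to\mathbb R^m$, one can find in polynomial time a map $\pi:V\to V$ with at most $128r$ values such that*
$$\sum_xd_x\|\Phi(x)-\Phi(\pi(x))\|^2\le512\,\lceil\log_28r\rceil\,\mathcal E(\Phi).$$

*Proof.* If $\mathcal E(\Phi)=0$, take one vertex from each of the at most $r$ components. Otherwise put $t=\lceil\log_28r\rceil$ and $\theta=t\,\mathcal E(\Phi)/r$. Let $\Delta_{xy}=\|\Phi(x)-\Phi(y)\|$ and $B(x,s)=\{y:\Delta_{xy}\le s\}$. Define
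$$\rho_x=\min\{s>0:\ s^2\,d(B(x,s))\ge\theta\},\qquad M=\sum_xd_x\rho_x^2 .$$
Inclusion of balls gives $|\rho_x-\rho_y|\le\Delta_{xy}$. Minimality gives $d(\{y:\Delta_{xy}<\rho_x\})\le\theta/\rho_x^2$.

We claim that $M\le32r\theta$. Suppose not, and let
$$b_{xy}=\frac{2\rho_x\rho_y}{\rho_x^2+\rho_y^2+\Delta_{xy}^2}=2\rho_x\rho_y\int_0^\infty e^{-u\rho_x^2}\,e^{-u\rho_y^2}\,e^{-u\Delta_{xy}^2}\,du .$$
Gaussian kernels are positive semidefinite, so $b$ and its entrywise powers are too. Hence there are vectors $\Psi(x)$ with $\langle\Psi(x),\Psi(y)\rangle=\rho_x\rho_yb_{xy}^t$. Now
$$1-b_{xy}=\frac{(\rho_x-\rho_y)^2+\Delta_{xy}^2}{\rho_x^2+\rho_y^2+\Delta_{xy}^2}\le\frac{\Delta_{xy}^2}{\rho_x\rho_y},$$
and therefore
$$\|\Psi(x)-\Psi(y)\|^2=(\rho_x-\rho_y)^2+2\rho_x\rho_y(1-b_{xy}^t)\le(1+2t)\Delta_{xy}^2 .$$
It follows that $\mathcal E(\Psi)\le3t\,\mathcal E(\Phi)=3r\theta$.

For a lower bound, let $N_{xy}=\sqrt{d_xd_y}\,\langle\Psi(x),\Psi(y)\rangle$. Then $\mathrm{tr}N=\|\Psi\|_d^2=M$. Fix $x$ and split the vertices $y$ into two groups.

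- If $\Delta_{xy}<\rho_x$, then $\rho_y\le2\rho_x$. These vertices have $\sum_yd_y\rho_y^2\le4\theta$.
- Otherwise $b_{xy}\le2\rho_x\rho_y/(2\rho_x^2+\rho_y^2)\le1/\sqrt2$, so $b_{xy}^{2t}\le1/(8r)$.

Consequently
$$\|N\|_F^2=\sum_{x,y}d_xd_y\rho_x^2\rho_y^2b_{xy}^{2t}\le4\theta M+\frac{M^2}{8r}\le\frac{M^2}{4r}.$$
The component of $\Psi$ on the eigenvalues above $1/2$ has squared norm $\mathrm{tr}(QN)$, where $Q$ is an orthogonal projection of rank at most $r$. This is at most $\sqrt r\,\|N\|_F\le M/2$. The rest of $\Psi$ then contributes energy at least $M/4>8r\theta$. This contradiction proves the claim.

Call $x$ *stable* if every $y\in B(x,\rho_x)$ has $\rho_y\ge\rho_x/2$. From an unstable vertex we can move to a vertex of its ball that has less than half its radius. By repeating this, every $x$ reaches a stable $x'$ with $\Delta_{xx'}\le2\rho_x$ and $\rho_{x'}\le\rho_x$.

Scan the stable vertices in order of increasing radius. Select a vertex if its ball is disjoint from the balls of those already selected. Each selected ball contributes at least $\theta/4$ to $M$, so at most $128r$ vertices are selected. Each stable $x'$ is within $2\rho_{x'}$ of a selected vertex. Hence each $x$ is within $4\rho_x$ of a selected vertex $\pi(x)$. The total cost is at most $16M\le512\,t\,\mathcal E(\Phi)$. □

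In Definition 1, Lemma 4 and Theorem 2, $\mathcal H$ may be the span of any $r$ eigenvectors that include all those with eigenvalue above $1/2$.

**Definition 1.** *A spectral map is a function $H:V\to\mathbb R^m$, for any $m$, whose coordinates lie in $\mathcal H$. For a finite nonempty $Z\subset\mathbb R^m$, let*
$$cost_w(H,Z)=\sum_xw_x\,\mathrm{dist}(H(x),Z)^2 .$$

For arbitrary point sets, costs of this kind include fitting two parallel hyperplanes. Small coresets for such projective clustering problems can fail to exist [Har-Peled, 2004]. Lemma 3 lets us bound the *total sensitivity* [Langberg and Schulman, 2010] once the energy is added to the cost. As in [Varadarajan and Xiao, 2012], we compare each point with a coarse solution.

**Lemma 4.** *One can compute in polynomial time scores $\ell_x>0$ with $\sum_x\ell_x=O(r\log2r)$ such that, for all $x$, $H$ and $Z$,*
$$d_x\,\mathrm{dist}(H(x),Z)^2\le\ell_x\big(cost_d(H,Z)+\mathcal E(H)\big).$$

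*Proof.* Let $\Phi$ have a coordinate $v_i/\sqrt{1-\lambda_i}$ for each retained eigenvector with $\lambda_i<1$. Then $\mathcal E(\Phi)\le r$. Append the indicators of the connected components, multiplied by a large number. This leaves the energy unchanged, and it forces the map $\pi$ of Lemma 3 to keep each vertex in its component.

For $x$ and $y$ in one component, the Cauchy–Schwarz inequality gives
$$\|H(x)-H(y)\|^2\le\mathcal E(H)\,\|\Phi(x)-\Phi(y)\|^2 .$$
Put $q_x=\|\Phi(x)-\Phi(\pi(x))\|^2$ and $U_x=\{y:\pi(y)=\pi(x)\}$. For $y\in U_x$,
$$\mathrm{dist}(H(x),Z)^2\le2\,\mathrm{dist}(H(y),Z)^2+4(q_x+q_y)\,\mathcal E(H).$$
Averaging over $y\in U_x$ with weights $d_y$ proves the inequality with
$$\ell_x=4d_xq_x+\frac{d_x}{d(U_x)}\Big(2+4\sum_{y\in U_x}d_yq_y\Big).$$
These scores sum to at most $256r+8\sum_xd_xq_x=O(r\log2r)$. □

The next proof chains over nets obtained by dimension reduction, as in [Cohen-Addad *et al.*, 2022]. It closes with the self-bounding step of [Rudelson, 1999].

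**Theorem 2.** *Let $k_0\ge1$ and $0<\eta\le1/12$ be arbitrary. Sample as in Algorithm 1, with $L$ given by (5). With probability at least $0.99$,*
$$|S|=O\big(r(r+k_0)\,\eta^{-2}\log^5((r+k_0)/\eta)\big),$$
*and every spectral map $H$ and every $Z$ with $|Z|\le k_0$ satisfy*
$$|cost_w(H,Z)-cost_d(H,Z)|\le\eta\big(cost_d(H,Z)+\mathcal E(H)\big). \tag{7}$$

*Proof.* By scaling, it suffices to consider pairs with $cost_d(H,Z)+\mathcal E(H)\le1$. Let $Y$ be the supremum of the left side of (7) over these pairs.

Let $S'$ be the set of sampled free vertices, and let $s=|S'|$. Each pair defines a vector $y$ on $S'$ by $y_x=\sqrt{w_x}\,\mathrm{dist}(H(x),Z)$. The set $\mathcal Y$ of these vectors contains $0$. Lemma 4 gives $\|y\|_\infty\le L^{-1/2}$, and the definition of $Y$ gives $\|y\|_2^2\le1+Y$. By symmetrization with independent signs $\sigma_x$,
$$\mathbb EY\le2\,\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_{x\in S'}\sigma_xy_x^2\Big|.$$

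*Nets.* Fix the sample. Let $\xi=\log(s+k_0+e^3)$, and let $\gamma=2^{-j}$ with $1\le j\le J=\lceil\log_2(s+2)\rceil$. Given $(H,Z)$, apply the Johnson–Lindenstrauss lemma to $H(S')\cup Z$. The projection is linear, so it produces a spectral map $H'$ and a set $Z'$ in dimension $O(\xi/\gamma^2)$. This pair is described by $O((r+k_0)\xi/\gamma^2)$ real parameters. Its vector $y'$ satisfies $\|y-y'\|_\infty\le\gamma L^{-1/2}$.

Consider the quadratic polynomials in these parameters given by
$$w_x\|H'(x)-z\|^2-i^2\gamma^2/L,\qquad x\in S',\ z\in Z',\ i=0,1,\dots,2/\gamma .$$
Their signs determine $y'$ to within $\gamma L^{-1/2}$ in each coordinate. Choose one member of $\mathcal Y$ for each sign pattern that occurs. This gives an $\ell_\infty$ net of $\mathcal Y$ with radius $3\gamma L^{-1/2}$, and the logarithm of its size is $O((r+k_0)\xi^2/\gamma^2)$.

*Chaining.* Any $y,\tilde y\in\mathcal Y$ satisfy
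$$\sum_x(y_x^2-\tilde y_x^2)^2\le4(1+Y)\|y-\tilde y\|_\infty^2 .$$
Link each $y$ to $0$ through its nearest points in the $J$ nets. By the subgaussian maximal inequality, each level contributes $O\big(\xi\sqrt{(1+Y)(r+k_0)/L}\big)$ to the expected supremum over the signs. The remainder after the last net is at most $6s2^{-J}/L\le6/L$. Since $J=O(\xi)$, the Cauchy–Schwarz inequality gives
$$\mathbb EY=O\Big(\sqrt{(1+\mathbb EY)\,(r+k_0)\,\mathbb E[\xi^4]/L}\Big).$$
The function $\log^4$ is concave on $[e^3,\infty)$, and $\mathbb Es\le\mathbb E|S|=O(Lr\log2r)$. For large $c_0$, (5) therefore yields $\mathbb EY\le\eta/200$. Markov's inequality, applied to $Y$ and to $|S|$, completes the proof. □

From now on we use the parameters of Section 4 and assume (7). As in Algorithm 2, $w$ and $w'$ denote the source and target weights, in either order. Then
$$cost_{w'}(H,Z)-cost_w(H,Z)\le2\eta\big(cost_w(H,Z)+\mathcal E(H)\big). \tag{8}$$
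Taking $Z=\{0\}$ in (7) shows that every $u\in\mathcal H$ satisfies
$$\big|\,\|u\|_w^2-\|u\|_{w'}^2\big|\le3\eta\|u\|_d^2 . \tag{9}$$
In particular, the two squared norms agree on $\mathcal H$ within a factor $4/3$. Finally, $w'_x\le d_x/p_x$. Lemma 4 with $Z=\{0\}$ therefore shows that every free vertex $x$ satisfies
$$w'_x\,u(x)^2\le\frac3L\|u\|_d^2\le\epsilon^3\|u\|_{w'}^2 . \tag{10}$$

We now show that the diffusion step can always be carried out. Duality has been used to extend cuts from a sample with additive error [Alon *et al.*, 2003], and the minimax formulation of [Bender and Krauthgamer, 2026] is the closest to ours. Here the error is relative because each dual problem is a k-means cost of a spectral map.

**Lemma 5.** *The program in Step 3 of Algorithm 2 is feasible.*

*Proof.* We may assume $I\neq\emptyset$. By (3), each $c\in I$ has $\|h_c\|_w^2\ge\epsilon\,w(T_c)$. The functions $1_{T_c}/\sqrt{w(T_c)}$ are orthonormal and $\Pi_w$ has rank $r$. Hence $|I|\le r/\epsilon$, and there are at most $k_0$ labels.

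For $c\in I$ and $u\in\mathcal H$, put
$$J_{c,u}(F)=\mathbb E\|X_c-h_c\|_{w'}^2-2\langle F_c-h_c,u\rangle_{w'}-18\eta\|u\|_{w'}^2-R_c-18\eta C_c .$$
Maximizing over $u$ shows that (6) holds exactly when $J_{c,u}(F)\le0$ for all $u$.

Each $J_{c,u}$ is affine on the compact convex set of admissible $F$. By the minimax theorem and compactness, it suffices to make each finite convex combination of these functions nonpositive. Since $J_{c,u}$ is concave in $u$, we need only consider combinations $\sum_{c\in I}\mu_cJ_{c,u_c}$.

Let $H$ have coordinates $\sqrt{\mu_c}\,(h_c+u_c)$ for $c\in I$. Let $Z$ consist of the points $z_c=\sqrt{\mu_c}\,e_c$, together with $z_0=0$ if label $0$ exists. For every label $j$,
$$\|z_j-H(x)\|^2=\sum_{c\in I}\mu_c\big(1[j=c]-h_c(x)-u_c(x)\big)^2 .$$

Give each free target vertex a label that minimizes this distance, and let $X$ be the resulting deterministic labeling. Fixed vertices pay the same on both sides. Each free source vertex pays at least its squared distance to $Z$. Therefore
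$$\sum_c\mu_c\|X_c-h_c-u_c\|_{w'}^2-\sum_c\mu_c\|1_{T_c}-h_c-u_c\|_w^2\le cost_{w'}(H,Z)-cost_w(H,Z).$$
By orthogonality, the second sum equals $\sum_c\mu_c(R_c+\|u_c\|_w^2)$. It is also an upper bound on $cost_w(H,Z)$. By (8), the right side is at most
$$2\eta\sum_c\mu_c\big(R_c+\|u_c\|_w^2+2\mathcal E(h_c)+4\|u_c\|_d^2\big)\le\sum_c\mu_c\big(4\eta C_c+14\eta\|u_c\|_{w'}^2\big).$$
Now expand the first sum, and use $\|u_c\|_w^2-\|u_c\|_{w'}^2\le4\eta\|u_c\|_{w'}^2$ from (9). This gives $\sum_c\mu_cJ_{c,u_c}(X)\le0$. □

**Lemma 6.** *The parts $T'_c$ returned by Algorithm 2 satisfy $\mathbb E\,\phi_{w'}(T'_c)\le(1+O(\epsilon))\,\phi_w(T_c)$.*

*Proof.* For $c\notin I$ this holds because $\phi_{w'}\le1$. Fix $c\in I$, drop the subscript, and write $\omega=w(T)$. Then $\phi_w(T)=C/\omega\le1$ and $\|h\|_w^2\le\omega$.

Let $g=\Pi_{w'}(X-h)$, so that $\Pi_{w'}X=h+g$. By (6),
$$\mathbb E\|X-h\|_{w'}^2\le R+18\epsilon^2C\le2C,\qquad\|\mathbb Eg\|_{w'}^2\le36\epsilon^2C .$$
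The labels are independent, and only free vertices are random. For a free vertex $x$, (10) gives $\|\Pi_{w'}1_{\{x\}}\|_{w'}^2\le\epsilon^3w'_x$. Thus
$$\mathbb E\|g-\mathbb Eg\|_{w'}^2\le\epsilon^3\sum_xw'_x\,\mathrm{Var}\,X(x)\le2\epsilon^3C. \tag{11}$$
In particular, $\mathbb E\,\mathcal E(g)=O(\epsilon^2)C$. Moreover,
$$cut_{w'}(T')\le\|X-h\|_{w'}^2+(1+\epsilon)\mathcal E(h)+(1+1/\epsilon)\mathcal E(g).$$
Hence $\mathbb E\,cut_{w'}(T')\le C'$ for some $C'$ with $C\le C'\le(1+O(\epsilon))C$.

It remains to control the denominator. By (11) and Markov's inequality, $\|g\|_{w'}\le7\epsilon\sqrt\omega$ except with probability at most $2\epsilon C/\omega$. On this event, (3) and (9) give
$$w'(T')-cut_{w'}(T')=\|h+g\|_{w'}^2-\mathcal E(h+g)\ge\|h\|_w^2-\mathcal E(h)-O(\epsilon)\,\omega .$$
The last expression is a deterministic number $a=\omega-C-O(\epsilon)\,\omega$.

If $a\le0$, then $C/\omega\ge1-O(\epsilon)$ and the claim is immediate. Otherwise, on the same event, $T'$ is nonempty and
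$$\phi_{w'}(T')\le\frac{cut_{w'}(T')}{cut_{w'}(T')+a}.$$
The function $t\mapsto t/(t+a)$ is concave and increasing. Jensen's inequality therefore yields
$$\mathbb E\,\phi_{w'}(T')\le\frac{C'}{C'+a}+\frac{2\epsilon C}\omega\le(1+O(\epsilon))\frac C\omega .\qquad\square$$

We can now assemble the main result.

*Proof of Theorem 1.* Apply Theorem 2 with $\eta=\epsilon^2$ and $k_0=\lfloor r/\epsilon\rfloor+1$. With probability at least $0.99$, the sample has the stated size and satisfies (7). This event depends neither on $k$ nor on a partition.

On this event, Lemmas 5 and 6 convert partitions in both directions between the sample and $(V,\phi_d)$. Inequality (2) replaces $\phi_d$ by $\phi$, which proves (a) and (b).

Applying (b) to an optimal partition of $V$ shows that the optimum of the sample is at most $(1+O(\epsilon))NCut(G,k)$. The final assertion then follows from (a). □

## 6 Lower Bounds

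We now examine which features of these results are necessary.

### 6.1 The Eigenvalue Threshold

One might hope to count only the eigenvalues above a fixed $\tau$ and still obtain arbitrarily small error. The following lemma rules this out.

**Lemma 7.** *There is a constant $c>0$ such that, for every fixed rational $\tau\in(0,1/2]$, approximating $NCut(G,3)$ within $1+c\tau$ is NP-hard. This holds on graphs with only three eigenvalues of absolute value above $\tau$.*

*Proof.* The reduction of [Dahlhaus *et al.*, 1994] maps a graph with $e$ edges and maximum cut $\kappa$ to a three-terminal cut instance of total weight $m=O(e)$ and optimum $28e-\kappa$. Max-Cut is NP-hard to approximate within some constant factor [Håstad, 2001], and $\kappa\ge e/2$. So for some $c'>0$, it is NP-hard to estimate the minimum three-terminal cut within $c'm$.

Take such an instance. Join each nonterminal of degree $\delta$ to each terminal with weight $\delta/(3\tau)$. Give each terminal a loop of weight $M$, a large polynomial in $m/\tau$.

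The nonterminal block of $P$ has row sums at most $\tau/(1+\tau)$. The matrix $D^{-1/2}AD^{-1/2}$ is within $O(\sqrt{m/(\tau M)})$ in norm of the direct sum of $I_3$ and its nonterminal block. Hence exactly three eigenvalues exceed $\tau$ in absolute value.

A part without a terminal has conductance at least $1-\tau$, so an optimal partition separates the terminals. Such a partition has normalized cut $(2-o(1))(\chi+B)/M$. Here $\chi\le m$ is its cut weight in the original instance. The term $B\le4m/(3\tau)$ is the known weight of the added edges that every such partition cuts. A ratio of $1+c\tau$ therefore determines the optimal $\chi$ within $O(cm)$, which is below $c'm$ for small $c$. □

An instance whose number of points depends only on $\epsilon$ and on the number of eigenvalues of absolute value above $\tau$ could be solved here by exhaustive search. Unless NP $\subseteq$ BPP, a reduction like Theorem 1 must therefore use $\tau=O(\epsilon)$.

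### 6.2 The Sample Size

Theorem 1 needs at least $r$ points, because $r$ disjoint all-ones blocks have $NCut(G,r)=0$. For Theorem 2, the quadratic dependence is necessary.

**Lemma 8.** *Any weights that satisfy (7) with $k_0=2$ and $\eta<1/3$ need $\Omega(r^2)$ nonzero entries in the worst case.*

*Proof.* Let $V$ be an $m\times m$ array with $m\ge3$. Let $Q_1$ average within rows and $Q_2$ within columns. Put
$$A=P=\tfrac12I+\big(\tfrac12-\tfrac1m\big)Q_1+\tfrac1mQ_2 .$$
The eigenvectors with eigenvalue above $1/2$ span the functions $h(i,j)=a_i+b_j$. Take this span as $\mathcal H$, so that $r=2m-1$.

Suppose that $w$ has fewer than $m^2/2$ nonzero entries. Then in some column $j_0$, the set $U$ of rows with zero weight has $|U|\ge m/2$. Take $h(i,j)=1[i\in U]+1[j=j_0]$ and $Z=\{0,1\}$. We get $cost_w(h,Z)=0$, $cost_d(h,Z)=|U|$ and $\mathcal E(h)\le m/4+m/2$. This violates (7). □

## 7 Conclusion

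The scheme of sampling, clustering and diffusing can preserve the normalized cut itself to relative error. The sample size is polynomial in the threshold rank and $1/\epsilon$. It does not otherwise depend on the number of points, the number of clusters, the degrees or the value of the optimum.

The result has limits. The construction reads the whole graph, as Lemma 2 requires, and computes its leading eigenvectors, so the saving is in the clustering stage. The matrix $K$ may have negative entries, and we do not know whether a graph with nonnegative weights and $\mathrm{poly}(r/\epsilon)$ vertices can serve instead. Lemma 8 shows that $r^2$ is the limit of Theorem 2, but the best dependence on $r$ in Theorem 1 remains between $r$ and $r^2$.

## References

[Alon *et al.*, 2003] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 2003.

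[Arora *et al.*, 2010] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

[Barak *et al.*, 2011] B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. In *SODA*, 2011.

[Bender and Krauthgamer, 2026] I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. *arXiv:2611.03205*, 2026.

[Cohen-Addad *et al.*, 2022] V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. In *STOC*, 2022.

[Dahlhaus *et al.*, 1994] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 1994.

[Deguchi *et al.*, 2026] K. Deguchi, K. Kawarabayashi, and H. Mori. EPTAS for hard graph cut problems for dense graphs. *arXiv:2605.07265*, 2026.

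[Dhillon *et al.*, 2004] I. S. Dhillon, Y. Guan, and B. Kulis. A unified view of kernel k-means, spectral clustering and graph cuts. Technical report, University of Texas at Austin, 2004.

[Guruswami and Sinop, 2011] V. Guruswami and A. K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives. In *FOCS*, 2011.

[Har-Peled, 2004] S. Har-Peled. No coreset, no cry. In *FSTTCS*, 2004.

[Håstad, 2001] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.

[Jiang *et al.*, 2024] S. H.-C. Jiang, R. Krauthgamer, J. Lou, and Y. Zhang. Coresets for kernel clustering. *Machine Learning*, 2024.

[Johnson and Lindenstrauss, 1984] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

[Jourdan *et al.*, 2025] B. Jourdan, G. Schwartzman, P. Macgregor, and H. Sun. Coreset spectral clustering. In *ICLR*, 2025.

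[Kwok *et al.*, 2013] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. In *STOC*, 2013.

[Langberg and Schulman, 2010] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

[Lee *et al.*, 2014] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 2014.

[Lokshtanov *et al.*, 2017] D. Lokshtanov, F. Panolan, M. S. Ramanujan, and S. Saurabh. Lossy kernelization. In *STOC*, 2017.

[Mettu and Plaxton, 2003] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 2003.

[Mohan and Monteleoni, 2017] M. Mohan and C. Monteleoni. Beyond the Nyström approximation: speeding up spectral clustering using uniform sampling and weighted kernel k-means. In *IJCAI*, 2017.

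[Oveis Gharan and Trevisan, 2013] S. Oveis Gharan and L. Trevisan. A new regularity lemma and faster approximation algorithms for low threshold rank graphs. In *APPROX*, 2013.

[Pollack and Roy, 1993] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 1993.

[Rudelson, 1999] M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 1999.

[Varadarajan and Xiao, 2012] K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *FSTTCS*, 2012.

[Wang *et al.*, 2019] S. Wang, A. Gittens, and M. W. Mahoney. Scalable kernel k-means clustering with Nyström approximation: relative-error bounds. *Journal of Machine Learning Research*, 2019.

[Warren, 1968] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 1968.
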